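\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\risk}{\mathcal R}

\title{How Far Can a Larger Bounty Backfire?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Cheredina and Lukyanov, agents with binary signals and a common
cost can run an imperfect public test and collect a bounty for proving state one.
We show that an arbitrarily small increase in the bounty can take the probability
of proof in that state from nearly one to nearly zero. The example has precise
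signals, a weak test, and a low prior. The harm to the eventual action is more
limited. With symmetric signals of precision $q$, a larger bounty multiplies the
ex ante probability of a wrong cascade by at most $1/[q(1-q)]$. Among increases
that leave no chance of a cascade on action one, the worst-case factor over
priors, tests, and costs is exactly $(1-q+q^2)/(1-q)$. With asymmetric binary
signals, a finite bound for all increases exists if and only if the two log
likelihood ratios are rational multiples of each other. If they are not and
signals are weak, the error can rise from nearly zero to nearly one half.
\end{abstract}
\medskip
\noindent\textit{Keywords:} Information cascades, Costly verification, Bounties,
Comparative statics, Worst-case bounds
\par\noindent\textit{JEL classification:} D83; D82

\section{Introduction}\label{sec:intro}

Suppose that companies decide one after another whether to drop a software library
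that may be insecure. Each has some experience of its own, and each can commission
an audit that will occasionally expose a flaw. The vendor pays for a demonstrated
flaw and is thinking of paying more. Any company that would have audited at a
given belief will still do so, and some others will join it. Can the vendor count
on a better chance of discovery? If not, how much can be lost?

\citet{CL} provide a model for these questions. Agents act in sequence, and their
tests, findings, and actions are public. Learning ends with proof of state one or
with a cascade, in which nobody tests and everybody takes the same action. They
solve the model for an even prior and a test whose failure exactly cancels a
favorable signal. In one of their examples a larger bounty raises the error in
state one from $1/9$ to $1/8$. That loss comes with gains. The ex ante error falls
from $1/9$ to $1/16$, and throughout the solved family the probability of proof is
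nondecreasing in the bounty.

Outside that family the gains can turn into losses. Let signals be correct with
probability $0.99$, let a test succeed with probability $0.01$ in state one, and
let that state have a prior probability of about one in a thousand. At a suitable
cost and bounty, state one is proved with probability above $0.95$. At a slightly
larger bounty the probability is below $0.05$. Theorem~\ref{thm:collapse} brings
these numbers as close to one and zero as we wish, on an open set of parameters.

The larger bounty persuades the first agent to test after either signal. Her
decision then says nothing about what she saw, and the public records one extra
failure. As favorable signals accumulate, beliefs stay just below the path they
would otherwise have taken. The higher path steps over a narrow band in which a
cascade begins. The lower path lands in it.

In this example the cascade is on the correct action, so we ask separately how
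much accuracy can be lost. Theorem~\ref{thm:bound} gives bounds that depend only
on the precision $q$ of the symmetric signal. If the larger bounty eliminates
optimistic cascades, it multiplies the ex ante error by at most
$(1-q+q^2)/(1-q)$, and for every $q$ this is the best constant. Without that
restriction the factor is at most $1/[q(1-q)]$. The constants differ by less than
$5/2$. The error can also rise at an even prior, arbitrarily close to the solved
family.

These guarantees depend on an arithmetic property of the signal. Let an
unfavorable signal lower log odds by $a$ and a favorable one raise them by $b$.
Theorem~\ref{thm:asym} shows that the worst-case factor over all increases is
finite exactly when $a/b$ is rational. When it is irrational, a small increase in
the bounty can replace almost perfect learning with an equilibrium in which every
agent takes the same action in both states.

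Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets out
the model. Sections~\ref{sec:proof} and~\ref{sec:accuracy} treat the probability
of proof and the error. Section~\ref{sec:asym} allows asymmetric signals. The
longer arguments are in Appendix~\ref{app}.

\section{Related literature}\label{sec:lit}

The study of cascades begins with \citet{Banerjee} and \citet{BHW}, and
\citet{SS} relate incomplete learning to bounded private beliefs. Costly
acquisition of information is studied by \citet{BV}, \citet{HSW}, \citet{MP}, and
\citet{Ali}. The closest paper is \citet{CL}. We take from it the model, the shape
of the testing set, the belief transitions, and the use of a block of low signals
to force absorption. We also follow it in computing errors from the odds at entry
into a cascade, an identity familiar from \citet{Wald}. Its Theorem~5.12 compares
bounties within the solved family. Our bounds compare any two bounties at any
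prior, cost, and imperfect test.

Cascade probabilities are known to respond perversely to other parameters.
\citet{PP} show by simulation that more accurate signals can make a wrong cascade
more likely once signals are slightly asymmetric. \citet{LSB} find that the error
is not monotone in observation noise. \citet{PB} show that more fake agents can
make their preferred cascade less likely, and they calculate the size of the drops
at a sequence of thresholds. In their paper and in \citet{WPB}, the ratio of the
two steps in log odds governs the random walk of beliefs. In all these models a
cascade begins once the walk leaves an interval. With a bounty, the beliefs that
start an optimistic cascade can form a bounded band that the walk may cross. This
is what allows the complete reversals below and makes rationality of the step
ratio decide whether the harm is bounded.

\section{Model}\label{sec:model}

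The state $\theta\in\{0,1\}$ equals one with prior probability $\pi\in(0,1)$.
Agents arrive one at a time and receive conditionally independent signals, high or
low. Until Section~\ref{sec:asym}, the signal is high in state one and low in
state zero with the same probability $q\in(1/2,1)$. After seeing her signal, an
agent may run a test at cost $c>0$. The test fails in state zero. In state one it
succeeds with probability $p\in(0,1)$, independently of all other draws. Success
proves the state, pays her a bounty $V\geq0$, and ends the process. Her last move
is an action in $\{0,1\}$, which pays one if it matches the state.

Later agents see whether she tested, the outcome, and the action. Each agent
updates by Bayes' rule and maximizes her own expected payoff. Ties are resolved
against testing and in favor of action one. Write
\[
 d=1-q,\qquad r=1-p,\qquad \Lambda=q/d,\qquad \gamma=\log_\Lambda(1/r).
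\]
We measure odds on state one by their logarithm to base $\Lambda$. The public log
odds $y$ are the \emph{position}. An agent's private log odds are her \emph{type},
which is $y+1$ or $y-1$. A failure subtracts $\gamma$.

\subsection{The testing decision}

Put $w=pV-c$. At private belief $x$, testing yields
$xp(1+V)+\max\{xr,1-x\}-c$ and abstaining yields $\max\{x,1-x\}$. With
$O=x/(1-x)$, the difference divided by $1-x$ is
\begin{equation}\label{eq:gain}
 \Gamma(O)=\begin{cases}
 (p+w)O-c,&O\leq1,\\
 1-c-(r-w)O,&1\leq O\leq1/r,\\
 wO-c,&O\geq1/r.
 \end{cases}
\end{equation}
Let $S=\{z:\Gamma(\Lambda^z)>0\}$ be the set of types who test. The other types
form $A_0\subseteq(-\infty,0)$, who take action zero, and
$A_1\subseteq[0,\infty)$, who take action one. Throughout, a prime refers to a
bounty $V'>V$ with all other parameters unchanged. Then $S\subseteq S'$,
$A_0'\subseteq A_0$, and $A_1'\subseteq A_1$. Part (i) of the next lemma restates
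Theorem~4.3 of \citet{CL}.

\begin{lemma}\label{lem:sets}
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma(1)>0$, then $A_0=(-\infty,l]$ with $l<0$, and $A_1$ is empty or
equals $[u,h]$ with $0<u\leq\gamma\leq h\leq\infty$. If $\Gamma(1)\leq0$, then
$A_0=(-\infty,0)$ and $A_1=[0,h]$ with $0\leq h\leq\infty$, and we put $l=u=0$.
\item Any $l<0$ and finite $h>\gamma$ are the cutoffs for the cost and bounty
given by
\begin{equation}\label{eq:realize}
 p/c=\Lambda^{-l}-\Lambda^{-h},\qquad pV/c=1+\Lambda^{-h}.
\end{equation}
In that case $(1-c)\Lambda^\gamma<\Lambda^u<\Lambda^\gamma$, and the three cutoffs
are locally continuous in the parameters.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Gamma$ is negative at zero, affine on $[0,1]$, and convex on
$[1,\infty)$. If it is positive at both $1$ and $1/r$, then $w>0$ and it is
positive on all of $[1,\infty)$. This gives (i). Under \eqref{eq:realize} the
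first and last pieces are increasing and vanish at $\Lambda^l$ and $\Lambda^h$.
Hence $\Gamma(1)>0>\Gamma(1/r)$. The middle piece declines, so $0<w<r$, and its
root is $\Lambda^u=(1-c)/(r-w)$.
\end{proof}

\subsection{Public beliefs and errors}

Without success there are four records. Types in $A_0$ and $A_1$ leave the records
$N_0$ and $N_1$. A type $z\in S$ who fails takes action zero if $z<\gamma$ and
action one otherwise, leaving $F_0$ or $F_1$. There are three kinds of position.
\begin{itemize}
\item At a \emph{separating} position the two types leave different records. The
next position is $z$ if the agent's type $z$ abstains and $z-\gamma$ if it tests
and fails.
\item At a \emph{pooling} position both types test and leave the same record on
failure. The next position is then $y-\gamma$.
\item At a \emph{trap} both types abstain and take the same action forever. The
lower traps form the half-line $T_0=\{y:y+1\in A_0\}$, and the upper traps form
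$T_1=\{y:y\pm1\in A_1\}$.
\end{itemize}
When $A_1=[u,h]$, the upper traps are $[u+1,h-1]$. This interval may be short or
empty.

In either state, proof or a trap is reached in finite time almost surely
\citep[Theorem~5.9]{CL}. Let $D$, $L$, and $U$ be the events of proof, a lower
cascade, and an upper cascade. With $\Pr_\theta$ denoting probability in state
$\theta$, the ex ante error is
\[
 \risk(V)=\pi\Pr\nolimits_1(L;V)+(1-\pi)\Pr\nolimits_0(U;V).
\]
In state zero the position is a Markov chain. Let $Y$ be the trap it enters from
the initial position $y$. A history ending at $Y$ is $\Lambda^{Y-y}$ times as
likely in state one as in state zero. Lower traps are negative and upper traps are
positive, so
\begin{equation}\label{eq:identity}
 1-\Pr\nolimits_1(D)=\mathbb E_0[\Lambda^{Y-y}],\qquad
 \risk=(1-\pi)f(y),\qquad f(y)\equiv\mathbb E_0[\min\{1,\Lambda^Y\}].
\end{equation}
In particular $\mathbb E_0[\Lambda^Y]\leq\Lambda^y$. Hence
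$f(y)\leq\min\{1,\Lambda^y\}$, with equality at a trap.

\section{Can a larger bounty suppress proof?}\label{sec:proof}

It can remove almost all of it.

\begin{theorem}\label{thm:collapse}
Suppose $(1-p)^6\Lambda>1$ and let the prior odds be $\Lambda^{-3/2}$. There are a
cost $c$ and a bounty $V_*>0$ such that, for all $V<V_*<V'$ sufficiently close to
$V_*$,
\begin{equation}\label{eq:collapse}
 \Pr\nolimits_1(D;V)\geq q^4\Bigl(1-\frac1{(1-p)\Lambda}\Bigr),\qquad
 \Pr\nolimits_1(D;V')\leq1-q^3(1-p)^2 .
\end{equation}
For every $\delta>0$ there is a nonempty open set of parameters
$(\pi,q,p,c,V,V')$ on which $V<V'<(1+\delta)V$, $\Pr_1(D;V)>1-\delta$, and
$\Pr_1(D;V')<\delta$.
\end{theorem}

\begin{proof}
The hypothesis says that $\gamma<1/6$. Use \eqref{eq:realize} to choose $c$ and
$V_*$ with $l=-5/2$ and $h=5/2-3\gamma/2$. For $V<V_*<V'$ close to $V_*$,
\[
 -\tfrac52-\gamma<l'<-\tfrac52<l<-2,\qquad
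 0<u\leq u'<\gamma<\tfrac12-2\gamma,
\]
and $5/2-2\gamma<h'<h<5/2-\gamma$. These inequalities give every record in
Table~\ref{tab:paths}.

\begin{table}[htbp]
\centering\small
\caption{High signals and failed tests under the two bounties}\label{tab:paths}
\begin{tabular}{@{}llccl@{}}\toprule
Bounty&Position&Low type&High type&Next position\\\midrule
$V$&$-3/2$&$N_0$&$F_0$&$-1/2-\gamma$\\
 &$-1/2-\gamma$&$F_0$&$N_1$&$1/2-\gamma$\\
 &$1/2-\gamma$&$F_0$&$N_1$&$3/2-\gamma$\\
 &$3/2-\gamma$&$N_1$&$F_1$&$5/2-2\gamma$\\\midrule
$V'$&$-3/2$&$F_0$&$F_0$&$-3/2-\gamma$\\
 &$-3/2-\gamma$&$N_0$&$F_0$&$-1/2-2\gamma$\\
 &$-1/2-2\gamma$&$F_0$&$N_1$&$1/2-2\gamma$\\
 &$1/2-2\gamma$&$F_0$&$N_1$&$3/2-2\gamma$\\
 &$3/2-2\gamma$&$N_1$&$N_1$&Upper trap\\\bottomrule
\end{tabular}
\end{table}

Under $V$, four high signals have probability $q^4$ in state one. They lead either
to proof or to position $5/2-2\gamma$. Every trap lies below $3/2-\gamma$. By
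\eqref{eq:identity}, the chance of no proof from that position is at most
$\Lambda^{\gamma-1}=1/(r\Lambda)$. Under $V'$, an upper cascade begins if the
first two tests fail and agents two, three, and four receive high signals. This
event has probability $r^2q^3$ in state one, which proves \eqref{eq:collapse}.

For the last claim take $q$ close to one, $p$ close to zero, and $V,V'$ close to
$V_*$. The argument uses finitely many strict inequalities, and they survive small
changes in all six parameters.
\end{proof}

The first agent is the only one whose cutoff is crossed by the change in the
bounty. Her extra failure lowers the odds by just a fraction $p$. It matters
because later agents stop testing in a narrow band and resume testing above it.

\section{How much accuracy can be lost?}\label{sec:accuracy}

For the ex ante error there are guarantees that do not depend on the prior, the
test, the cost, or the size of the increase.

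\begin{theorem}\label{thm:bound}
Let signals be symmetric with precision $q$, and let $V<V'$.
\begin{enumerate}[label=(\roman*)]
\item If $\Pr_0(U;V')=0$, then
\[
 \risk(V')\leq\frac{1-q+q^2}{1-q}\,\risk(V).
\]
For each $q$ no smaller constant is valid for all priors, tests, costs, and
bounties, even when neither bounty has an upper trap.
\item In all cases, $\risk(V')\leq\risk(V)/[q(1-q)]$.
\end{enumerate}
\end{theorem}

When neither bounty has an upper trap, $\risk=\pi\Pr_1(L)=\pi[1-\Pr_1(D)]$. Part
(i) is then also the sharp bound for the state-one error and for the chance that
proof never arrives. The two constants differ by $q+1/q<5/2$, so the unrestricted
worst-case factor is $1/(1-q)$ up to a bounded additive term. We do not determine
its exact value.

\subsection{Comparing two histories}\label{subsec:coupling}

Consider a rule that ignores signals and runs tests until it obtains proof or its
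belief falls into $T_0$. Let $m(y)$ be the least integer $m\geq0$ with
$y-m\gamma\in T_0$, and put
\[
 B(y)=\Lambda^{y-m(y)\gamma},\qquad \beta=\frac{d}{1-qd}.
\]
The ex ante error of this rule is $\pi r^{m(y)}=(1-\pi)B(y)$. The equilibrium can
do better because it reveals some signals. The main step is to bound that
advantage.

\begin{lemma}\label{lem:key}
For all parameters and every position, $f(y)\geq\beta B(y)$.
\end{lemma}

The proof is in Appendix~\ref{app:key}. A monotone coupling turns the lemma into a
comparison of bounties.

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:bound}(i)]
Run the state-zero chains for $V$ and $V'$ from the prior, and call their current
positions $y$ and $y'$. We move them so that $y=y'+k\gamma$ for an integer
$k\geq0$, and stop when either is in one of its own traps.

If $y'$ is pooling for $V'$, move only that chain. This raises $k$ by one. If $y'$
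is separating and $y$ is pooling, move only the chain for $V$. This lowers $k$ by
one. It cannot happen at $k=0$, because a position that is pooling for $V$ is
pooling for $V'$. If both are separating, give them the same fresh signal. Then
$k$ changes by at most one, and it cannot fall from zero because $S\subseteq S'$.

Each chain has its equilibrium transitions whenever it moves. The procedure
therefore stops almost surely, and $f(y)-\beta f'(y')$ is a bounded martingale. It
suffices to show that its final value is nonnegative. If $y$ is a trap for $V$,
then $f(y)=\min\{1,\Lambda^y\}\geq\min\{1,\Lambda^{y'}\}\geq f'(y')$. Otherwise
$y'$ is a trap for $V'$, and by hypothesis a lower one. Since
$T_0'\subseteq T_0$, we have $m(y)\leq k$. Lemma~\ref{lem:key} gives
$f(y)\geq\beta\Lambda^{y'}=\beta f'(y')$.
\end{proof}

For part (ii) we must also allow the chain for $V'$ to stop in an upper trap that
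the other chain has stepped over. Appendix~\ref{app:general} does so by examining
the first step at which they differ.

\subsection{Why the constant cannot be improved}

Fix $q$, let $\gamma$ be large, and start at $y_0=\gamma+5/4$. Use
\eqref{eq:realize} to choose $(c,V)$ with $l=11/4-\gamma$ and $h=\gamma+3/2$.
Raise the bounty until $h'=\gamma+1/8$. As $\gamma\to\infty$, equation
\eqref{eq:realize} gives $c\to0$ and $l-l'\to0$. For large $\gamma$ we thus have
$l'>l-1/4$ and $u,u'\in(\gamma-1/4,\gamma)$. Neither bounty has an upper trap, and
every position in $[-1,3]$ is pooling for both.

Under $V'$ the initial position is pooling. Two failures lead to $5/4$ and then to
the lower trap at $5/4-\gamma$. Hence $\Pr_1(L;V')=r^2$.

Under $V$ the high type tests at $y_0$, while the low type abstains and moves the
public to $y_0-1$. There the low type tests, while the high type abstains and
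restores $y_0$. In state one the first test is therefore run by type $y_0+1$ with
probability $q/(1-qd)$ and by type $y_0-2$ with probability $d^2/(1-qd)$. Its
failure and one pooled failure lead to $9/4-\gamma$ or $-3/4-\gamma$,
respectively. The latter is a lower trap. At the former only the high type tests,
and either record without proof leads to a lower trap. Thus
\[
 \Pr\nolimits_1(L;V)=r^2\,\frac{q(d+qr)+d^2}{1-qd},\qquad
 \frac{\risk(V')}{\risk(V)}=\frac{1-qd}{d+q^2r}.
\]
The ratio tends to $1/\beta$ as $\gamma\to\infty$. This completes the proof of
Theorem~\ref{thm:bound}(i).

\subsection{An even prior}

The last example has an optimistic prior and a nearly perfect test. Neither is
needed for a factor of order $1/(1-q)$. The family solved by \citet{CL} has
$\pi=1/2$ and $\gamma=1$. Make the test slightly stronger.

\begin{proposition}\label{prop:even}
Fix $q$ and $\pi=1/2$, and let $\gamma=1+\epsilon$. For small $\epsilon>0$ one can
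choose a cost and arbitrarily close bounties $V<V'$, neither with an upper trap,
so that
\[
 \liminf_{\epsilon\downarrow0}\frac{\risk(V')}{\risk(V)}
 \geq\frac1{(1-q)(1+q+2q^2)}>\max\Bigl\{1,\frac1{4(1-q)}\Bigr\}.
\]
For small $\epsilon$ the larger bounty thus also lowers the probability of proof.
\end{proposition}

At $q=2/3$ the factor is $27/23$. The construction is in Appendix~\ref{app:even}.

\section{Asymmetric signals}\label{sec:asym}

Now let the signal be low in state zero with probability $q_0$ and high in state
one with probability $q_1$, where $q_0,q_1<1<q_0+q_1$. Put
\[
 a=\ln\frac{q_0}{1-q_1},\qquad b=\ln\frac{q_1}{1-q_0}.
\]
In this section positions are natural logarithms. The types at $y$ are $y-a$ and
$y+b$, and $\gamma=\ln(1/r)$. A trap is again a position whose two types lie both
in $A_0$ or both in $A_1$. Lemma~\ref{lem:sets} and \eqref{eq:identity} hold with
$e$ in place of $\Lambda$. Absorption follows from the next lemma. By the
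\emph{low run} from $y$ we mean the path on which all revealed signals are low and
all tests fail.

\begin{lemma}\label{lem:run}
Let $n=3(2+\lfloor b/a\rfloor)$. Every low run reaches a trap and reveals at most
$n$ signals. In state zero, more than $kn$ signals are revealed with probability
at most $(1-q_0^n)^k$. In either state, proof or a trap is reached almost surely.
\end{lemma}
\begin{proof}
Each step of a low run lowers the position by at least $\min\{a,\gamma\}$, so the
run reaches a trap. The four records divide the types into at most four intervals.
The separating positions therefore lie in three intervals of length $a+b$. Each
revealed low signal lowers the position by at least $a$, which gives the bound
$n$. On any path, no signal is revealed after $n$ consecutive revealed lows.
Dividing the revealed signals into blocks of length $n$ gives the tail bound and
its analogue in state one. Finally, a string of pooled failures is always finite.
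\end{proof}

\begin{theorem}\label{thm:asym}
Fix $q_0$ and $q_1$. The ratio $\risk(V')/\risk(V)$ is bounded over all priors,
tests, costs, and bounties $V<V'$ if and only if $a/b$ is rational.

If $a/b$ is irrational, then for every $\delta>0$ there are parameters with
$V<V'<(1+\delta)V$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item Under $V$, $\Pr_1(D)>1-\delta$ and $\Pr_0(U)<\delta$.
\item Under $V'$, exactly one test is run and every agent takes action one in both
states.
\item The prior log odds are within $\delta$ of $3a+2b$, and $\gamma$ is within
$\delta$ of $a+b$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound in the rational case is proved in Appendix~\ref{app:rational}. Suppose
$a/b$ is irrational. For small $\epsilon>0$ set
\[
 \gamma=a+b+\epsilon,\qquad y_0=2\gamma+a,\qquad c=\epsilon^2,\qquad
 h=2\gamma+\epsilon,\qquad h'=2\gamma-\epsilon/2,
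\]
and obtain $V,V'$ and $l,l'$ from \eqref{eq:realize}. As $\epsilon\to0$ we have
$V'/V\to1$ and $l\to-\infty$. For small $\epsilon$, property (iii) holds and
$\gamma-\epsilon<u\leq u'<\gamma$.

Under $V'$ both initial types exceed $h'$ and leave the record $F_1$ on failure.
The next position is $\gamma+a$. Its types $\gamma$ and $2\gamma-\epsilon$ lie in
$A_1'$, so it is an upper trap. This proves (ii).

Under $V$ the initial low type $2\gamma$ abstains and the high type tests, so the
first signal is revealed. The upper traps $[u+a,h-b]$ lie within $2\epsilon$ of
$y_0-\gamma$. After $j$ failures and $k\geq1$ revealed signals, $i$ of them low,
the position is
\[
 y_0+kb-i(a+b)-j\gamma=y_0+kb+i\epsilon-(i+j)\gamma .
\]
It can be an upper trap only if $kb$ is within $(k+2)\epsilon$ of
$\gamma\mathbb Z$. For fixed $k$, this distance converges as $\epsilon\to0$ to the
distance from $kb$ to $(a+b)\mathbb Z$, which is positive by irrationality. The
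number of revealed signals needed for upper entry therefore tends to infinity. The
tail bound in Lemma~\ref{lem:run} does not depend on $\epsilon$, so
$\Pr_0(U;V)\to0$. Upper traps lie below $y_0$ and lower traps below $l$. By
\eqref{eq:identity},
\[
 1-\Pr\nolimits_1(D;V)\leq\Pr\nolimits_0(U;V)+e^{l-y_0}\longrightarrow0 .
\]
This proves (i) and shows that $\risk(V)\to0$. Meanwhile
$\risk(V')=1-\pi\to1/(1+e^{3a+2b})$, so the ratio is unbounded.
\end{proof}

Take $a$ and $b$ small with an irrational ratio. The prior is then close to one
half and $p$ is close to zero. A single small increase in the bounty takes the
probability of proof from nearly one to $p$, and the error from nearly zero to
nearly one half. No larger loss is possible, since $\risk\leq\min\{\pi,1-\pi\}$.
Irrational ratios also occur arbitrarily close to any symmetric signal. The bound
in Theorem~\ref{thm:bound}(ii) therefore has no uniform extension to a
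neighborhood of symmetry.

\section{Conclusion}

A larger bounty enlarges the set of beliefs at which an agent tests. It also
changes the beliefs that her successors reach, and this second effect can remove
nearly every chance of proof. With symmetric signals the eventual action is
protected up to a factor of about $1/(1-q)$. With other binary signals a uniform
guarantee survives only if some number of favorable signals exactly offsets some
number of unfavorable ones.

These are statements about the worst case. The reversals use discrete signals, a
common cost, and narrow ranges of parameters, and we have not shown that they
survive substantial variation in private costs. Within the model, they mean that a
sponsor cannot infer the effect on discovery from the effect on the incentive to
test.

\appendix
\section{Remaining proofs}\label{app}

Signals are symmetric and logarithms are to base $\Lambda$ until
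Appendix~\ref{app:rational}. We use one bound on overshooting. A path that starts
outside $T_0$ ends at
\begin{equation}\label{eq:floor}
 Y\geq\min\{l-2,\ \inf S-\gamma\}\geq l-\max\{2,\gamma\}.
\end{equation}
This is immediate for an upper trap. The last step into $T_0$ starts at a position
of at least $l-1$, and an abstention lowers it by at most one. A failure leads to
a position of at least $z-\gamma$ for some type $z\in S$, whether or not it pools.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Since $m$ is nondecreasing, the definition of $B$ gives
\begin{equation}\label{eq:B}
\begin{gathered}
 B(y)\leq\Lambda^{l-1}\leq\Lambda^{-1},\qquad
 B(y-s)\geq\Lambda^{-s}B(y)\quad(s\geq0),\\
 B(y)=B(y-\gamma)\leq\Lambda^{y-\gamma}\quad(y\notin T_0).
\end{gathered}
\end{equation}
The last relation applies to every $y\in S$, because $T_0\subseteq A_0$. At a trap
$f\geq B$. A pooled failure changes neither $f$ nor $B$. It therefore suffices to
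prove the lemma at separating positions. Note that $\beta\leq1/\Lambda$ and
$1-\beta=q^2/(1-qd)$.

\smallskip\noindent\emph{Step 1. Two direct cases.}
If $\gamma\leq2$, then \eqref{eq:floor} gives
$f(y)\geq\Lambda^{l-2}\geq B(y)/\Lambda$. Assume from now on that $\gamma>2$.

Suppose $A_1=[0,h]$ with $h<\gamma$, so that $S=(h,\infty)$. By \eqref{eq:floor},
$f(y)\geq\Lambda^{\min\{-2,h-\gamma\}}\geq\Lambda^{-\gamma}$. A separating position
has $y\leq h+1$ or $\gamma-1\leq y<\gamma+1$. In the first case
$B(y)\leq\Lambda^{\min\{-1,h+1-\gamma\}}$. In the second $y-\gamma\notin T_0$, so
$B(y)\leq\Lambda^{y-2\gamma}<\Lambda^{1-\gamma}$. Either way
$f(y)\geq B(y)/\Lambda$.

In the remaining cases put $u=\gamma$ if $A_1$ is empty. By Lemma~\ref{lem:sets},
a type who does not obtain proof takes action zero exactly when she lies below
$u$. Call a position $y$
\begin{itemize}
\item \emph{pessimistic} if $y+1<u$,
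\item \emph{divided} if $y-1<u\leq y+1$,
\item \emph{screening} if $y-1\in A_1$ and $y+1\in S$.
\end{itemize}
Any other position is pooling or an upper trap. A position of at most $h-1$ is
pessimistic, divided, or an upper trap. Let $\hat f(z)=f(z-\gamma)$ for $z\in S$
and $\hat f(z)=f(z)$ otherwise. At a separating position,
\begin{equation}\label{eq:rec}
 f(y)=q\hat f(y-1)+d\hat f(y+1).
\end{equation}

\smallskip\noindent\emph{Step 2. Pessimistic positions.}
At a separating pessimistic position the low type is in $A_0$ and the high type
tests. The next position is at most $y-1$ and so lies in $A_0$. It is a trap or is
again separating and pessimistic, in which case one more step reaches $T_0$. Each
step multiplies the expected odds by $q/\Lambda+d\Lambda r=d+qr<1$. Moreover
$(d+qr)^2-r=(1-r)(d^2-q^2r)>0$. Hence
$f(y)\geq(d+qr)^2\Lambda^y\geq r\Lambda^y\geq B(y)$. It follows that $f\geq B$ at
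every pessimistic position.

We draw two consequences. The first is
\begin{equation}\label{eq:zero}
 \hat f(z)\geq B(z)\qquad\text{for every type }z<u .
\end{equation}
If $z\in S$, the position $z-\gamma$ is pessimistic and $B(z-\gamma)=B(z)$. If
$z\in T_0$ there is equality. If $z\in A_0\setminus T_0$, then \eqref{eq:floor}
gives $f(z)\geq\Lambda^{l-\gamma}\geq\Lambda^{z-\gamma}\geq B(z)$. The second is
\begin{equation}\label{eq:shift}
 f(y)\geq qB(y-1)\qquad\text{if $y-1<u$ or $y\in T_1$}.
\end{equation}
This is clear at a trap and follows from \eqref{eq:rec} and \eqref{eq:zero} at a
separating position. At a pooling position $y-1\in S$, so replacing $y$ by
$y-\gamma$ changes neither side.

\smallskip\noindent\emph{Step 3. Divided positions.}
Here $f(y)\geq qB(y-1)+d\hat f(y+1)$. Suppose first that type $y+1$ is in $A_1$
and position $y+1$ is screening. Then $\hat f(y+1)=f(y+1)\geq qf(y)$, and
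\begin{equation}\label{eq:loop}
 f(y)\geq\frac{qB(y-1)}{1-qd}=\beta\Lambda B(y-1)\geq\beta B(y).
\end{equation}
Otherwise \eqref{eq:shift} applies to the position that follows a high signal,
which is $y+1$ or $y+1-\gamma$. In both cases it gives $\hat f(y+1)\geq qB(y)$.
Since $qB(y-1)\geq dB(y)$,
\begin{equation}\label{eq:noloop}
 f(y)\geq(d+qd)B(y)=(1-q^2)B(y)\geq\beta B(y).
\end{equation}

\smallskip\noindent\emph{Step 4. Screening positions.}
A high signal leads to $x=y+1-\gamma$, and $x-1<y-2\leq h-1$.

Suppose first that $x$ is also screening. Then $y-1\leq h<x+1<y$, so
$s=\gamma-2$ lies in $(0,1)$. Also $y-2>x-1\geq u$, so position $y-1$ is
screening. Applying \eqref{eq:rec} at $y$, $y-1$, and $x$ gives
\[
 f(y)=q^2f(y-2)+2qd\,f(y-\gamma)+d^2f(y-\gamma-s).
\]
These three positions are at most $h-1$ and have already been covered. Thus
$f(y-\gamma)\geq\beta B(y)$ and $f(y-\gamma-s)\geq\beta\Lambda^{-s}B(y)$. Position
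$y-2$ is an upper trap or is divided and satisfies \eqref{eq:loop}. In either case
$f(y-2)\geq\beta\Lambda B(y-3)$. Since $y-3=y-\gamma-(1-s)$, this is at least
$\beta\Lambda^sB(y)$. Hence
\[
 f(y)\geq\beta B(y)\bigl(q\Lambda^{s/2}+d\Lambda^{-s/2}\bigr)^2\geq\beta B(y),
\]
because $qt+d/t\geq1$ for $t\geq1$.

Suppose finally that $x$ is not screening. Define the shortfalls
\[
 \delta_k=\Bigl(1-\frac{f(y+k)}{\Lambda^kB(y)}\Bigr)^{+},\qquad
 \hat\delta_k=\Bigl(1-\frac{\hat f(y+k)}{\Lambda^kB(y)}\Bigr)^{+}.
\]
We need $\delta_0\leq q^2/(1-qd)$. If $y+k$ is separating, \eqref{eq:rec} gives
$\delta_k\leq d\hat\delta_{k-1}+q\hat\delta_{k+1}$. By \eqref{eq:zero} and
\eqref{eq:B}, $\hat\delta_k=0$ when $k\leq0$ and $y+k<u$. A position whose high
type is in $A_1$ is divided or an upper trap. Consequently
\begin{equation}\label{eq:short}
 \delta_k\leq q\delta_{k+1}\qquad\text{if $k\leq0$ and $y+k+1\in A_1$}.
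\end{equation}
Inequality \eqref{eq:shift} applies at $x$ and gives $\hat f(y+1)\geq qB(y)$.
Thus $\hat\delta_1\leq q$ and
\[
 \delta_0\leq d\delta_{-1}+q^2 .
\]
If type $y$ is in $A_1$, then $\delta_{-1}\leq q\delta_0$ by \eqref{eq:short}, and
the required bound follows.

Otherwise type $y$ exceeds $h$ and tests, and position $y-1$ is separating. We
have $\hat f(y)=f(x-1)$. Position $x-1$ is pessimistic, an upper trap, or divided.
In the last case it satisfies \eqref{eq:noloop}, because $x$ is not screening. As
$B(x-1)=B(y)$, we get $\hat\delta_0\leq q^2$. Next, $\hat\delta_{-2}=0$ if
$y-2<u$, while $\hat\delta_{-2}=\delta_{-2}\leq q\delta_{-1}$ by \eqref{eq:short}
if $y-2\in A_1$. Therefore
$\delta_{-1}\leq d\hat\delta_{-2}+q\hat\delta_0\leq qd\,\delta_{-1}+q^3$, and
\[
 \delta_0\leq\frac{dq^3}{1-qd}+q^2=\frac{q^2}{1-qd}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:bound}(ii)}\label{app:general}

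Since $\beta\geq qd$, part (i) lets us assume $T_1'\neq\varnothing$. The interval
$A_1'$ then has length at least two. We prove two claims.
\begin{enumerate}[label=(\Roman*)]
\item If $z\in S'\setminus S$, then $f(z)\geq qd\,f'(z-\gamma)$.
\item If $y$ is separating for $V$ and pooling for $V'$, then
$f(y)\geq qd\,f'(y)$.
\end{enumerate}
To see that these suffice, run both chains with the same signals. Stop when their
common position is a trap for $V$, when it is as in (II), or when they first move
apart. A trap for $V'$ is a trap for $V$, and a pooling position for $V$ is
pooling for $V'$. The chains can therefore move apart only from a position that is
separating for both, and they move to a pair $(z,z-\gamma)$ as in (I). At a trap
for $V$ we have $f\geq f'$. The bounded martingale $f-qd\,f'$ thus has a
nonnegative final value.

\smallskip\noindent\emph{A type who abstained and took action one.}
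Let $z\in A_1\setminus A_1'$. The interval $A_1$ contains $z$ and $A_1'$, so it
contains $[z,z+2]$ or $[z-2,z]$. One of $z\pm1$ is then both a type in $A_1$ and
an upper trap for $V$. Position $z$ is itself an upper trap or is separating and
moves to that trap with probability at least $d$. Hence $f(z)\geq d$, which proves
(I) for $z\in A_1$.

In (II), if $y-1\in A_1$, then $f(y)\geq qf(y-1)\geq qd$. If only $y+1$ is in
$A_1$, then $f(y)\geq d^2=qd/\Lambda$. In this case $y-1<u\leq\gamma$, so pooling
under $V'$ requires $y+1<\gamma$. Therefore
$f'(y)=f'(y-\gamma)\leq\Lambda^{y-\gamma}<1/\Lambda$, as required.

\smallskip\noindent\emph{A type who abstained and took action zero.}
Let $z\in A_0\setminus A_0'$ and put $\lambda=\Lambda^{z-1}$. Under $V'$ the
terminal odds $O$ are at most $\lambda$ or at least $\Lambda$. In both ranges
$\min\{1,O\}\leq\lambda+(O-\lambda)/\Lambda$. Taking expectations and using
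\eqref{eq:identity} gives
\begin{equation}\label{eq:chord}
 f'(x)\leq\lambda(1-1/\Lambda)+\Lambda^{x-1}\qquad\text{for every }x.
\end{equation}
Under $V$, following low signals to the trap shows that
\begin{equation}\label{eq:lows}
 f(t)\geq q\Lambda^{t-1},\qquad f(t+1)\geq q^2\Lambda^{t-1}\qquad(t\in A_0).
\end{equation}
Thus $f(z)\geq q\lambda\geq2qd\lambda\geq qd\,f'(z-\gamma)$, which completes (I).

In the remaining case of (II), the low type $z=y-1$ is in $A_0$ and the high type
tests. Since $f'(y)=f'(y-\gamma)$, inequality \eqref{eq:chord} gives
\begin{equation}\label{eq:target}
 qd\,f'(y)\leq\lambda(qd-d^2+q^2r).
\end{equation}
If $\gamma\geq1$, the right side is at most
$\lambda(2qd-d^2)\leq q^2\lambda\leq f(y)$.

Let $\gamma<1$. Pooling under $V'$ again requires $y+1<\gamma$, so $y<0$. Position
$z$ is either a lower trap or is separating with a high type who tests. Applying
\eqref{eq:lows} with $t=z-\gamma$ in the latter case, we get
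$f(z)\geq\lambda(q+dq^2r)$ in both. By \eqref{eq:floor}, a high signal at $y$
leads to terminal odds of at least $\Lambda^{l-2}\geq\lambda/\Lambda\geq d\lambda$.
Hence $f(y)\geq\lambda(q^2+q^3dr+d^2)$. This bound exceeds the right side of
\eqref{eq:target} by
\[
 \lambda\bigl[q^2(1-qd)(1-r)+d^2(2-q-q^2)\bigr]>0,
\]
which completes (II). \qed

\subsection{Proof of Proposition~\ref{prop:even}}\label{app:even}

Put $l=-2-3\epsilon/2$ and solve $c=(p+w)\Lambda^l$ and $1-c=(r-w)\Lambda$. This
gives $w=(p\Lambda^l+r\Lambda-1)/(\Lambda-\Lambda^l)$. At $\epsilon=0$ we have
$w>0$ and $c=w\Lambda$. For small $\epsilon>0$, the cost $c$ and the bounty
$V_*=(c+w)/p$ therefore have lower cutoff $l$, middle cutoff $u=1$, and upper
cutoff $h=\log_\Lambda(c/w)$ close to one. Take $V<V_*<V'$ so close to $V_*$ that
both lower cutoffs lie in $(-2-2\epsilon,-2-\epsilon)$ and neither bounty has an
upper trap. The type $z=1$ abstains under $V$ and tests under $V'$.

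Under $V$ the initial position $0$ is separating. Three low signals lead to
$-2-\epsilon$, $-3-\epsilon$, and the trap at $-4-\epsilon$. Every trap lies below
$-3$. By \eqref{eq:identity},
\[
 \Pr\nolimits_1(L;V)\leq q^3\Lambda^{-4}+(1-q^3)\Lambda^{-3}
 =d(1+q+2q^2)\Lambda^{-3}.
\]
The first expression is below $\Lambda^{-3}$ and the second is below
$4d\Lambda^{-3}$.

Under $V'$ the positions $0$ and $-1-\epsilon$ are pooling, and two failures lead
to $-2-2\epsilon$. From then on, until absorption, a low type abstains and takes
the public into the lower trap, while a high type tests and her failure lowers the
position. Hence $\Pr_1(L;V')\geq r^2d/(1-qr)$. This tends to $\Lambda^{-3}$ as
$\epsilon\to0$. Since $\risk=\Pr_1(L)/2$ under both bounties, the result follows.
\qed

\subsection{The rational case of Theorem~\ref{thm:asym}}\label{app:rational}

Return to natural logarithms, with $B(y)=e^{y-m(y)\gamma}$. Write $a=is$ and
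$b=js$ for coprime positive integers $i,j$. With $n$ as in Lemma~\ref{lem:run},
put
\[
 \alpha_1=(q_0e^{-a})^n,\qquad \alpha_2=\min\{q_0,1-q_0\}^{i+j}.
\]
We show that $\risk(V)\geq\min\{\alpha_1,\alpha_2\}\risk(V')$.

The low run from $y$ has probability at least $q_0^n$ in state zero. It never
moves up, so it contains at most $m(y)$ failures. It ends at a position of at
least $y-m(y)\gamma-na$, and thus $f(y)\geq\alpha_1B(y)$. The coupling in
Section~\ref{subsec:coupling} does not use symmetry. If $T_1'$ is empty, it gives
$\risk(V)\geq\alpha_1\risk(V')$.

Suppose $T_1'$ is nonempty, so that $A_1'$ has length at least $a+b$. Run the
chains together until their position $y$ is a trap for $V$ or has a type
$z\in S'\setminus S$. It suffices to compare $f$ and $f'$ there. At a trap
$f(y)\geq f'(y)$. Otherwise $y$ is separating for $V$. If $z\in A_0$, the low type
is in $A_0$ and the low run contains no test. Then
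$f(y)\geq\alpha_1\min\{1,e^y\}\geq\alpha_1f'(y)$.

If $z\in A_1$, then $A_1$ contains an interval $[t,t+(i+j)s]$ with $z$ as an
endpoint. Under $V$ one signal takes the public from $y$ to $z$. Consider a
position $t+ks$, with $0\leq k\leq i+j$, that is not an upper trap. We cannot have
$k=i$, since both types would then lie in $A_1$. If $k<i$, the high type is in
$A_1$ and her record replaces $k$ by $k+j$. If $k>i$, the low type is in $A_1$ and
her record replaces $k$ by $k-i$. Both moves add $j$ modulo $i+j$. Starting from
$k\equiv0$, a total of $i+j-1$ such moves would give $k\equiv-j$, that is, $k=i$.
Some sequence of at most $i+j$ signals therefore leads from $y$ to an upper trap.
Hence $f(y)\geq\alpha_2\geq\alpha_2f'(y)$. \qed

\end{document}
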